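# Concave-convex episodic reinforcement learning at the unconstrained minimax rate: any dimension, no burn-in, no cancellations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the minimax regret of tabular episodic reinforcement learning with a concave objective and convex constraints. With $S$ states, $A$ actions, horizon $H$ and stationary transitions, our algorithm has total suboptimality and total constraint violation $\tilde O(H\sqrt{SAK})$ over $K$ episodes. This matches the lower bound for one scalar reward without constraints. The bound holds for every $K$ with no additive term and needs no strictly feasible policy. It charges each episode separately, so errors cannot cancel. It grows as $\sqrt{\log d}$ with the number $d$ of resources, and is independent of $d$ in Euclidean geometry. We obtain the same rate for linear objectives chosen adaptively in each episode, and derive guarantees for knapsack constraints and for learning without any violation.

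## 1 Introduction

A scheduler in a data center is judged on throughput, but it also draws on power, memory and bandwidth. A delivery robot must finish its route while limiting battery use and risk. Such tasks ask for a policy that maximizes a concave function $f$ of its vector $x^\pi$ of expected totals, subject to a convex constraint $g(x^\pi)\le0$.

Brantley et al. (2020) gave the first episodic regret guarantee for this *concave-convex setting*. In cumulative form it is $\tilde O(H^{2.5}S\sqrt{AK}+S^{3/2}AH^3)$, whereas the lower bound without constraints is $\Omega(H\sqrt{SAK})$. They trace the extra $\sqrt S$ to the failure of Bellman optimality for constrained optima. This raises a basic question: do constraints and nonlinear objectives make exploration statistically harder?

We show that, up to logarithms, they do not. For $L$-Lipschitz $f$ and $g$, our policies satisfy
$$\sum_{k\le K}\big[f^\star-f(x^{\pi_k})\big]_++\sum_{k\le K}\big[g(x^{\pi_k})\big]_+\ \le\ \tilde O\big(LH\sqrt{\rho\,SAK}\big)\qquad\text{for all }K .$$
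Here $\rho=1$ for the Euclidean norm and $\rho=O(\log d)$ for the maximum norm. The $\tilde O$ hides no dependence on $d$.

The approach has three parts.

1. **A coarse clock.** The planner tracks time with a small random counter. Its value functions then depend on the data of any one state-action pair through few parameters. This permits chaining over all linear objectives at once.
2. **One batch out of three.** Each pair keeps three batches of samples, and each model uses one at random. A new decoupling inequality bounds the total overfitting over all pairs by $\tilde O(\rho SA)$, although the estimates depend on one another in cycles.
3. **Rehearsal.** Primal-dual iterates oscillate, so we run them on stored, unused samples and deploy only their average. Deployment replenishes the samples.

**Related work.** For vector returns in Euclidean geometry, Yu et al. (2021) and Miryoosefi and Jin (2022) need about $\min\{d,S\}H^3SA/\varepsilon^2$ and $\min\{d,S\}H^4SA/\varepsilon^2$ episodes for accuracy $\varepsilon$; both allow step-dependent transitions. Wu et al. (2021) obtain regret $\tilde O(H\sqrt{\min\{d,S\}SAK}+H^2S^2A)$ for changing linear objectives. For linear constraints, Efroni et al. (2020) and Müller et al. (2024) bound regret without cancellations, at rates above the unconstrained one. Liu et al. (2026) obtain near-optimal sample complexity for a linear constraint.

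For a scalar reward and stationary transitions, the bounds of Azar et al. (2017) and Zhang et al. (2021) have an additive term proportional to $S^2A$. Zhang et al. (2024) remove this burn-in at the rate $\sqrt{H^3SAK}$ of step-dependent transitions, where each step has its own samples. We use their union bound over the orders in which sample sizes double. Chen and Zhang (2026) extend their result to a finite list of rewards, re-executing policies to obtain fresh samples.

The closest analysis is that of Wang (2026). For discounted MDPs with a generative model, he obtains logarithmic dependence on the number of objectives. He combines chaining over reward covers, a one-sided variance bound, and the absorbing states of Agarwal et al. (2020). Our chaining follows the same pattern, but must also handle a finite horizon and adaptively collected data.

We also use these known ideas:

- optimistic targets and their tracking by online learning (Blackwell, 1956; Agrawal and Devanur, 2014; Miryoosefi et al., 2019);
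- fictitious transitions to a rewarding state (Szita and Lőrincz, 2008);
- randomized horizons (Carr, 1998);
- replay from queues (Mandel et al., 2016);
- policy certificates (Dann et al., 2019).

The decoupling inequality was motivated by subsampling in adaptive data analysis (Blanc, 2023). It rests on a form of reverse hypercontractivity (see Mossel et al., 2013), which we prove directly.

## 2 Model and preliminaries

**MDP with vector outcomes.** Each episode starts at $s_0$ and lasts $H$ steps. Playing a state-action pair $z=(s,a)$ produces a vector $\mathbf x\in\mathbb R^{d+1}$ and a next state, whose unknown joint law depends only on $z$. We write $m(z)$ for the mean of $\mathbf x$ and $P_z$ for the law of the next state. We assume $\|\mathbf x\|\le1$.

**Protocol.** A *policy* is a distribution over deterministic step-dependent policies, one of which is drawn when the episode starts. Its *return* is $x^\pi=\mathbb E^\pi\sum_{h\le H}m(z_h)$. The learner commits to $\pi_k$ before episode $k$, so $x^{\pi_k}$ is that episode's expected total given the whole past.

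**Norms.** We assume the norm is *$\rho$-smooth* for some $\rho\ge1$. This means that $\psi=\frac12\|\cdot\|^2$ is differentiable and
$$\psi(u+v)\le\psi(u)+\nabla\psi(u)\cdot v+\tfrac\rho2\|v\|^2 .$$
Let $\Lambda$ be the unit ball of the dual norm. For $p\ge2$ the $\ell_p$ norm is $(p-1)$-smooth, so the Euclidean norm has $\rho=1$.

In the *resource model* of Brantley et al., $\mathbf x\in[0,1]^{d+1}$ lists a reward and $d$ consumptions. There we take $\|x\|=\|x\|_p/e$ with $p=\max\{2,\ln(d+1)\}$. Then $\|x\|\le\|x\|_\infty\le e\|x\|$ and $\rho\le1+\ln(d+1)$.

**Conventions.** The letter $C$ denotes absolute constants that may change between occurrences. The constants $C_1,C_2,C_3$ are fixed, absolute and sufficiently large. For a failure probability $\delta$, set
$$\iota=\ln(3SAHK/\delta),\qquad \mathrm{Reg}(K)=C\,\iota^{7/2}H\sqrt{\rho SAK}.$$
Let $\epsilon=2^{-J}$ be the smallest power of two that is at least $\iota^2\sqrt{\rho SA/K}$. We assume $J\ge1$, since otherwise $\mathrm{Reg}(K)\ge2HK$ and our bounds are trivial. Note that $J\le C\iota$. We write $t_h=H-h+1$.

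**Tapes and batches.** For each $z$, draw in advance an infinite *tape* of independent outcomes. The $i$-th visit to $z$ reveals entry $i$. The odd entries are reserved for rehearsal. The even entries are cut into consecutive *batches*: four of size 1, four of size 2, four of size 4, and so on. The batches of size $n$ are all revealed after $16n$ visits.

Let $\mathcal I$ be the set of all $(z,n)$ with $n\le2KH$ a power of two, and let $M=|\mathcal I|\le CSA\iota$. A *configuration* gives each pair a size $n(z)$, which is zero or such a power of two.

## 3 Warm-up: a planner for all linear objectives

**Setting and objective.** Before episode $k$, an adversary who sees the past announces $\lambda_k\in\Lambda$. The learner competes in that episode with $\max_\pi\lambda_k\cdot x^\pi$.

**Optimistic model.** Given a configuration, draw a uniform *selector* $\omega\in\{1,2,3\}^{\mathcal I}$. Among the four batches of size $n(z)$, batch $\omega_{z,n(z)}$ gives the empirical transition law $\hat P_z$, and the fourth gives the empirical mean $\hat m(z)$. If $n(z)=0$, set $\hat m(z)=0$ and fix any $\hat P_z$.

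Add an absorbing state $\top$ with reward 2. With $n_0=C_1\rho\iota^2/\epsilon$ and $w(z)=n_0/(n_0+n(z))$, define
$$\tilde P_z=(1-w(z))\hat P_z+w(z)\delta_\top,\qquad \tilde r^\lambda(z)=(1-w(z))\,\lambda\cdot\hat m(z)+2w(z).$$
Let $W^\lambda(s,t)$ be the optimal $t$-step value in this model, and put
$$U(\lambda)=W^\lambda(s_0,H)+C_1\iota\epsilon H .$$

**Planner.** Fix a scale $j\in\{1,\dots,J\}$. Lemma E.2 rounds $\lambda$ to a point $\lambda^{(j)}$ of a finite net $\Lambda_j(\hat m)$, with $|(\lambda-\lambda^{(j)})\cdot\hat m(z)|\le2^{-j}$ for all $z$.

The *clock* of scale $j$ starts at $\ell_j=\min\{4^j,H\}$. After each step it decreases by one with probability $p_j=\ell_j/H$, until it reaches zero. Set $V_j(\cdot,0)=F_j(\cdot,0)=0$, and for $1\le u\le\ell_j$ define
$$
\begin{aligned}
F_j(s,u)&=(1-p_j)V_j(s,u)+p_jV_j(s,u-1),\\
Q_j(z,u)&=\tilde r^{\lambda^{(j)}}(z)+\tilde P_zF_j(\cdot,u),\qquad V_j(s,u)=\max_aQ_j((s,a),u).
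\end{aligned}\tag{1}
$$
For each $u$ this is a discounted MDP, so (1) has a unique solution, computable by linear programming. We also set $V_0=F_0=0$.

The policy $\pi(\lambda)$ runs the clock of scale $J$ and is greedy for $Q_J$ at the current clock value. At clock value zero it takes a fixed action. The clock can be drawn before the episode, so this is a policy in our sense. The coarser scales appear only in the analysis.

**Optimism and overfitting.** The model is optimistic for all objectives simultaneously.

**Lemma 3.1.** *With probability at least $1-\delta/4$, for every configuration and selector:*

*(a) $\|\hat m(z)-m(z)\|\le\epsilon+C\rho\iota/(\epsilon n(z))$ whenever $n(z)\ge1$;*

*(b) $U(\lambda)\ge\lambda\cdot x^\pi$ for all $\lambda\in\Lambda$ and all policies $\pi$.*

Next we measure how much the planner overfits each batch. Put
$$G=C_3\sqrt\iota H,\qquad G_j=2^{-j}G,\qquad \eta_j=\epsilon4^j/(200G).$$
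A *link of scale $j$* is a function $F_j(\cdot,u)-F_{j-1}(\cdot,u')$ on the original states, clipped to $[-G_j,G_j]$. Any clock values and any net points at the two scales are allowed. With $n=n(z)$, define
$$\kappa^\circ(z)=\max_{1\le j\le J}\ \max_{\text{links }\phi\text{ of scale }j}4^{-j}\Big[n\eta_j\big|(\hat P_z-P_z)\phi\big|-n\eta_j^2\operatorname{Var}_{P_z}(\phi)\Big]_+\tag{2}$$
and $\kappa(z)=2\kappa^\circ(z)+2\rho\iota^2$. The algorithm never needs these quantities.

**Proposition 3.2.** *If Lemma 3.1(a) holds, then for all $\lambda\in\Lambda$,*
$$U(\lambda)-\lambda\cdot x^{\pi(\lambda)}\le C\iota^{3/2}H\Big(\epsilon+\frac{\mathbb E^{\pi(\lambda)}Z}{\epsilon}\Big),\qquad Z=\min\Big\{1,\sum_{h\le H}\frac{\kappa(z_h)}{n(z_h)+1}\Big\}.$$
*The expectation is over one episode in the true MDP.*

We do not bound each $\kappa(z)$ separately. We only need their sum.

**Proposition 3.3.** *Suppose at most $K$ models are built, from random configurations that are coordinatewise nondecreasing. Suppose each selector is uniform conditionally on the tapes and on its configuration. Let $\kappa^*(z,n)$ be the largest $\kappa(z)$ among the models with $n(z)=n$, or zero if there is none. Then, with probability at least $1-\delta/4$,*
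$$\sum_{z,n}\kappa^*(z,n)\le C\rho SA\iota^3 .$$

**Algorithm and guarantee.** In episode $k$, let $n(z)$ be the largest power of two such that $z$ has at least $16n(z)$ visits, or zero if there is none. Draw a new selector and play $\pi_k=\pi(\lambda_k)$.

**Theorem 3.4.** *With probability at least $1-\delta$,*
$$\sum_{k\le K}\Big(\max_\pi\lambda_k\cdot x^\pi-\lambda_k\cdot x^{\pi_k}\Big)\le\mathrm{Reg}(K).$$

The proofs are in Appendix A. Theorem 3.4 replaces the factor $\min\{d,S\}$ of Wu et al. (2021) by $\log d$ and removes their additive term. They also state lower bounds containing $\min\{d,S\}$. Wang (2026) points out that a lemma in their construction fails for preferences of unit $\ell_1$ norm.

## 4 Concave-convex setting

**Setting and objective.** The learner knows functions $f,g:\mathbb R^{d+1}\to\mathbb R$ that are $L$-Lipschitz for $\|\cdot\|$. The benchmark is
$$f^\star=\max\{f(x^\pi):g(x^\pi)\le0\},$$
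and we assume only that some policy is feasible. In this section, concavity of $f$ and convexity of $g$ matter only for computation.

**Algorithm.** Let $\zeta=\lceil C_2\iota\rceil$. Start with $n(z)=0$ and a request counter $N(z)=0$ for every pair. Repeat the following *phase*.

1. **Choose a target.** Draw a new selector and build the model. Let $y$ maximize $f$ subject to $g(y)\le0$ over
$$\mathcal Y=\{y:\ \|y\|\le H,\ \ \lambda\cdot y\le U(\lambda)\text{ for all }\lambda\in\Lambda\}.$$
If this program is infeasible, take $y=0$.

2. **Rehearse.** Restart the online learner of Lemma E.1. For $t=1,2,\dots$:
   - Receive $\lambda_t$ from it and simulate one episode of $\pi(\lambda_t)$. Each step at $z$ is a *request*. It increments $N(z)$ and is answered with the next unused odd entry of the tape of $z$.
   - If some $z$ gets its $(n(z)+1)$-th request within this episode, count that request but do not answer it. *Abort* the episode and set $X_t=0$. Otherwise let $X_t$ be the episode's total vector.
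   - Give $(y-X_t)/(2H)$ to the online learner.
   - Stop if some pair has $N(z)\ge\zeta(n(z)+1)$, or if $K$ episodes have been rehearsed over all phases.

3. **Deploy.** Suppose the phase rehearsed $R$ episodes, of which $R_{\rm ab}$ aborted. Play the uniform mixture of $\pi(\lambda_1),\dots,\pi(\lambda_R)$ for $300R$ real episodes, each with the *certificate*
$$\beta=\frac1R\Big(\Big\|\sum_{t\le R}(y-X_t)\Big\|+HR_{\rm ab}+C_2H\sqrt{\rho\iota R}\Big).$$

4. **Promote.** For each pair with $N(z)\ge\zeta(n(z)+1)$, set $n(z)\leftarrow\max\{1,2n(z)\}$ and $N(z)\leftarrow0$.

If some pair has fewer than $16\zeta n(z)$ real visits when a phase starts, the algorithm gives up and plays arbitrarily. We show that this is unlikely, and that otherwise it reads only revealed entries.

The value of an occupation measure $\mu$ of the optimistic model has the form $\lambda\cdot\tilde x(\mu)+b(\mu)$, with $\tilde x$ and $b$ linear. By the minimax theorem, the constraints indexed by $\lambda$ in $\mathcal Y$ hold exactly when $\|y-\tilde x(\mu)\|\le b(\mu)+C_1\iota\epsilon H$ for some $\mu$. For concave $f$ and convex $g$, step 1 is therefore a convex program of polynomial size. The other steps take polynomial time, given $\nabla\psi$.

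**Guarantee.** The following is our main result.

**Theorem 4.1.** *With probability at least $1-\delta$, the policy $\pi_k$ and certificate $\beta_k$ of every episode $k\le K$ satisfy*
$$f^\star-f(x^{\pi_k})\le L\beta_k,\qquad g(x^{\pi_k})\le L\beta_k,$$
*and*
$$\sum_{k\le K}\beta_k\le\mathrm{Reg}(K)=C\,H\sqrt{\rho SAK}\,\ln^{7/2}(3SAHK/\delta).$$

Each episode's error is also at most $2LH$. The standard unconstrained lower bound therefore matches Theorem 4.1 for every $K$, up to logarithms, in both the Euclidean and the resource model.

**Proposition 4.2.** *Let $S\ge5$, $A\ge2$ and $H\ge2\log_2S$. For every algorithm and every $K$, some MDP with a scalar reward in $[0,1]$ and no constraints forces expected regret at least $H\min\{K,\sqrt{SAK}\}/C$.*

Both proofs are in Appendix B.

**Remark 4.3.** Restarting with $K=1,2,4,\dots$ and failure probabilities $\delta/(2K)$ makes Theorems 3.4 and 4.1 hold for all $K$ simultaneously. After $\tilde O(\rho H^2SA/\varepsilon^2)$ episodes, for any $\varepsilon\in(0,H]$, the policy with the smallest certificate has suboptimality and violation at most $L\varepsilon$.

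**Comparison to Brantley et al.** They evaluate $f$ and $g$ at the average return. By Jensen's inequality, their regrets are at most $1/K$ times ours. Their $g$ is $L$-Lipschitz in $\ell_1$, hence $Ld$-Lipschitz in $\ell_\infty$. Theorem 4.1 thus keeps their prefactors $L$ and $Ld$, and replaces $\tilde O(H^{2.5}S\sqrt{A/K}+S^{3/2}AH^3/K)$ by $\tilde O(H\sqrt{SA\log(d+1)/K})$.

## 5 Knapsack and safe settings

**Knapsacks.** In the resource model, suppose resource $i$ has a hard budget $B_i\ge B$ over the $K$ episodes, and a null policy earns and consumes nothing. Let $\mathrm{OPT}$ be $K$ times the best expected reward subject to expected consumptions at most $B_i/K$. This dominates every history-dependent strategy that respects the budgets (Brantley et al., 2020, Appendix D). Put
$$\Delta=e\,\mathrm{Reg}(K)+H\sqrt{2K\ln((d+1)/\delta)}+H .$$
Following their reduction, run the algorithm of Section 4 with thresholds $(1-\Delta/B)_+B_i/K$. Switch to the null policy if any remaining budget falls below $H$.

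**Corollary 5.1.** *No budget is ever exceeded. With probability at least $1-2\delta$, the total reward is at least $\mathrm{OPT}-\Delta(1+\mathrm{OPT}/B)$.*

**No violation in any episode.** Let $f$ be concave and $g$ convex. Suppose the learner knows a policy $\pi^0$ and a margin $\xi>0$ with $g(x^{\pi^0})\le-L\xi$. In step 3, give $\pi^0$ weight $a=\beta/(\beta+\xi)$ in the mixture, and deploy for $\lceil300R/(1-a)\rceil$ episodes. If $J<1$, simply play $\pi^0$.

**Corollary 5.2.** *With probability at least $1-\delta$, we have $g(x^{\pi_k})\le0$ for every $k\le K$, and*
$$\sum_{k\le K}\big(f^\star-f(x^{\pi_k})\big)\le2L(1+2H/\xi)\,\mathrm{Reg}(K).$$

The proofs are in Appendix C.

## 6 Conclusions

In stationary tabular MDPs, concave objectives and convex constraints cost only logarithmic factors over a scalar reward. This holds at every sample size, even when each episode is judged separately.

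We have not optimized the logarithms, and we do not show that the factor $\sqrt\rho$ is necessary. The coarse clock relies on outcomes that are stationary and bounded at each step. Our analysis does not cover step-dependent outcomes or nonlinear programs that change in every episode.

## Structure of the appendix

Appendices A, B and C prove the results of Sections 3, 4 and 5. Appendix D proves the decoupling inequality, and Appendix E collects the remaining tools. These last two do not depend on the others.

## A Analysis: linear objectives (Section 3)

### A.1 Optimism (Lemma 3.1)

Inequality (9) and a union bound over the $M$ fourth batches give $\|\hat m(z)-m(z)\|\le C\sqrt{\rho\iota/n(z)}$. This implies (a).

**Concentration.** For (b), round $\lambda$ in the nets $\Lambda_j(m)$ of the *true* means. This gives rewards $r_1,\dots,r_J$ with $\|r_j-\lambda\cdot m\|_\infty\le2^{-j}$ and $\|r_j\|_\infty\le1$. Put $r_0=0$. Let $v^j_t$ be the optimal $t$-step value for $r_j$ under the true transitions.

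The function $\phi=v^j_{t-1}-v^{j-1}_{t-1}$ satisfies $\|\phi\|_\infty\le3t2^{-j}$. As $\lambda$ and $t$ vary, it ranges over a deterministic set of log-size at most $C\rho\iota4^j$. Apply (10) with $\ell=C\rho\iota4^j$ and a union bound over all transition batches and scales. Using AM–GM and $2^j\le1/\epsilon$, every batch of size $n$ satisfies
$$|(\hat P_z-P_z)\phi|\le\frac{\epsilon4^j}{200\,t}\operatorname{Var}_{\hat P_z}(\phi)+\frac{C\rho\iota\,t}{\epsilon n}.\tag{3}$$
The total failure probability is at most $\delta/4$. The rest of the proof is deterministic given these events.

**Summing along an episode.** Run, in the optimistic model, a policy that attains $v^J$ from every state and step. View each step as *fictitious* with probability $w(z_h)$. A fictitious step pays 2 and leads to $\top$. Any other step pays $\lambda\cdot\hat m(z_h)$ and moves according to $\hat P_{z_h}$. Let $\tau$ be the first fictitious step, or $H+1$ if there is none. Let $\mathcal F_h$ include the coin of step $h$. Define
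$$e_h=\sum_{j=1}^J\big|(\hat P_{z_h}-P_{z_h})(v^j_{t_h-1}-v^{j-1}_{t_h-1})\big|,\qquad\mathcal E=\mathbb E\sum_{h<\tau}e_h,\qquad \mathcal T=\mathbb E\sum_{h<\tau}\frac{t_h}{n(z_h)}.$$

Let $Y_h=(v^j_{t_h}-v^J_{t_h})(s_h)$, so $|Y_h|\le2^{1-j}t_h$. The Bellman inequality for $v^j$ and the Bellman equality for $v^J$ give
$$\mathbb E[Y_{h+1}\mid\mathcal F_h]\le Y_h+2^{1-j}+e_h\qquad(h<\tau).$$
Lemma E.3 with $b_h=2^{1-j}\max\{t_h,1\}$ yields, for $0\le j\le J$,
$$\mathbb E\sum_{h<\tau}t_h^{-1}\operatorname{Var}_{\hat P_{z_h}}(v^j_{t_h-1}-v^J_{t_h-1})\le48H4^{-j}+8\cdot2^{-j}\mathcal E .$$
The variance of $v^j-v^{j-1}$ is at most twice the sum of the variances of $v^j-v^J$ and $v^{j-1}-v^J$. Since $\epsilon\sum_j2^j\le2$, summing (3) gives
$$\mathcal E\le CJ\epsilon H+\tfrac{96}{200}\mathcal E+CJ\rho\iota\mathcal T/\epsilon,\qquad\text{hence}\qquad\mathcal E\le C\iota\epsilon H+C\rho\iota^2\mathcal T/\epsilon .$$

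**Comparing values.** Our policy earns $\mathbb E[\sum_{h<\tau}\lambda\cdot\hat m(z_h)+2t_\tau]$. Telescoping the Bellman equality for $v^J$ gives
$$v^J_H(s_0)\le\mathbb E\Big[\sum_{h<\tau}r_J(z_h)+t_\tau\Big]+\mathcal E.$$
Subtracting and using (a),
$$W^\lambda(s_0,H)-v_H^J(s_0)\ge\mathbb E\,t_\tau-C\iota\epsilon H-C\rho\iota^2\mathcal T/\epsilon .$$
Since $w=(1-w)n_0/n$ whenever $n\ge1$, we have $\mathbb E\,t_\tau\ge n_0\mathcal T$. For large $C_1$ this cancels the last term. Finally, $v^J_H(s_0)\ge\max_\pi\lambda\cdot x^\pi-\epsilon H$. ∎

### A.2 Accuracy of the planner (Proposition 3.2)

Fix the model and $\lambda$. Write $W=W^\lambda$, $\tilde r_j=\tilde r^{\lambda^{(j)}}$ and $\tilde r_0=0$. Put $\gamma(z)=\kappa(z)/(n(z)+1)$ and $\Gamma=\mathbb E^{\pi(\lambda)}Z$. If $n(z)=0$ then $\gamma(z)>1$. Otherwise
$$\kappa^\circ(z)/n(z)\le\gamma(z),\qquad w(z)\le C\gamma(z)/\epsilon,\qquad\|\hat m(z)-m(z)\|\le\epsilon+C\gamma(z)/\epsilon.\tag{4}$$

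**Step 1: each scale approximates $W$.** Let $T_u$ be the time that clock $j$ takes to reach zero from $u$. It has mean $u/p_j$ and variance $u(1-p_j)/p_j^2\le H^24^{-j}$. The number $V_j(s,u)$ is the optimal value of the optimistic model with reward $\tilde r_j$, run for $T_u$ steps with the clock visible.

A controller for this problem can be used in the $t$-step problem by drawing its own clock. A controller for the $t$-step problem can be used here by ignoring the clock. Rewards are at most 2 in absolute value, so the two optimal values differ by at most $2\mathbb E|T_u-t|$. Accounting also for the rounding of $\lambda$, for $0\le t\le H$,
$$|V_j(s,u)-W(s,t)|\le2|u/p_j-t|+3H2^{-j}.\tag{5}$$

**Step 2: stopping.** Run $\pi(\lambda)$ in the true MDP. Alongside its clock $u^J_h$, run independent clocks $u^j_h$ at all other scales. Call clock $j$ *on time* at step $h$ if
$$|u^j_h/p_j-t_h|\le G_j/12 .$$
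This deviation is zero if $p_j=1$, and it is always at most $H$. For large $C_3$, Bernstein's inequality shows that all clocks are always on time with probability at least $1-\epsilon$.

Let $\tau$ be the first $h\le H$ at which some clock is not on time or $\sum_{h'\le h}\gamma(z_{h'})>1$. Put $\tau=H+1$ if there is none. Then
$$\Pr(\tau\le H)\le\epsilon+\Gamma,\qquad\mathbb E\sum_{h<\tau}\gamma(z_h)\le\Gamma.$$

Write $F^j_h=F_j(\cdot,u^j_h)$. One step changes the deviation of clock $j$ by at most $H4^{-j}$. Hence (5) gives
$$\|V_j(\cdot,u^j_h)-W(\cdot,t_h)\|_\infty\le G_j/3\ \ (h\le\tau),\qquad\|F^j_h-W(\cdot,t_h-1)\|_\infty\le G_j/3\ \ (h<\tau).$$
Both bounds also hold for $j=0$. In particular, for $h<\tau$ the function $F^j_h-F^{j-1}_h$ is a link, as clipping leaves it unchanged. Also, clock $j$ is at zero during at most $G_j$ of the steps $h<\tau$.

**Step 3: chaining.** Define
$$e_h=\sum_{j=1}^J\big|(\hat P_{z_h}-P_{z_h})(F^j_h-F_h^{j-1})\big|,\qquad\mathcal E=\mathbb E\sum_{h<\tau}e_h .$$
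Let $\mathcal F_h$ contain the trajectory through $z_h$ and the clocks through step $h$. For $0\le j\le J$, put $Y_h=V_j(s_h,u^j_h)-V_J(s_h,u^J_h)$. Then $|Y_h|\le G_j$ for $h\le\tau$.

The action is greedy at scale $J$ and is one of the candidates at scale $j$. All values are bounded by $2H$. So for $h<\tau$, equation (1) gives
$$\mathbb E[Y_{h+1}\mid\mathcal F_h]=P_{z_h}(F^j_h-F^J_h)\le Y_h+a_h,$$
where
$$a_h=2^{1-j}+2\cdot\mathbf 1\{u^j_h=0\}+2\cdot\mathbf 1\{u^J_h=0\}+8Hw(z_h)+e_h .$$
The first indicator is omitted for $j=0$. By (4) and Step 2, $\mathbb E\sum_{h<\tau}a_h\le CG_j+CH\Gamma/\epsilon+\mathcal E$.

Averaging over the clocks can only reduce variance, so Lemma E.3 with $b_h=G_j$ gives
$$\mathcal V_j:=\mathbb E\sum_{h<\tau}\operatorname{Var}_{P_{z_h}}(F^j_h-F^J_h)\le CG_j(G_j+H\Gamma/\epsilon)+4G_j\mathcal E .$$
By (2) and (4),
$$\mathcal E\le\sum_{j=1}^J\Big(2\eta_j(\mathcal V_j+\mathcal V_{j-1})+\frac{200\,G\,\Gamma}{\epsilon}\Big).$$
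We have $\eta_jG_j^2=\epsilon G/200$ and $\sum_j\eta_jG_j\le1/100$. The coefficient of $\mathcal E$ on the right is thus at most $0.24$, and
$$\mathcal E\le CJG(\epsilon+\Gamma/\epsilon).$$

**Step 4: the value of the policy.** For $h<\tau$, equation (1) gives
$$V_J(s_h,u_h^J)-P_{z_h}F^J_h\le\lambda\cdot m(z_h)+\epsilon+\|\hat m(z_h)-m(z_h)\|+7Hw(z_h)+2\cdot\mathbf 1\{u^J_h=0\}+e_h .$$
Sum over $h<\tau$ and take expectations. The terminal value $V_J(s_\tau,u^J_\tau)$ is at most $2t_\tau+G_J$. The true rewards from step $\tau$ onward total at least $-t_\tau$. Since $\mathbb E\,t_\tau\le H(\epsilon+\Gamma)$, we obtain
$$V_J(s_0,\ell_J)-\lambda\cdot x^{\pi(\lambda)}\le CJG(\epsilon+\Gamma/\epsilon).$$
By (5), $U(\lambda)\le V_J(s_0,\ell_J)+C\iota\epsilon H$. Finally, $JG\le C\iota^{3/2}H$. ∎

### A.3 Total overfitting (Proposition 3.3)

Condition on all fourth batches. A configuration then determines $\hat m$, $w$ and the nets.

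**Leaving out several batches.** Fix a configuration, an index $i=(z,n)\in\mathcal I$ with $n=n(z)$, and a set $T\subseteq\mathcal I$ containing $i$. We verify the hypothesis of Lemma D.2 for $\kappa^\circ(z)$.

For each pair $z'$ with $(z',n(z'))\in T$, replace $Q_j(z',u)$ in (1) by a free parameter $q(z',u)\in[-2H,2H]$. Playing $z'$ then ends the process with payoff $q(z',u)$. The resulting value function has three properties:

- It does not depend on the selected batches indexed by $T$.
- It is 1-Lipschitz in $q$ for the maximum norm.
- It equals $V_j$ when $q$ takes the actual values of $Q_j$, by uniqueness of the solution.

Restrict $q$ to a grid of spacing $1/n$ at scales $j$ and $j-1$, and form all clipped differences as in the definition of links. The resulting set $\mathcal N_j$ does not depend on the batches in $T$, and it approximates every link within $2/n$. There are at most $2\cdot4^j|T|$ parameters, so Lemma E.2 gives
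$$\ln|\mathcal N_j|\le C\rho\iota4^j|T| .$$

Moving $\phi$ by $2/n$ changes the bracket in (2) by at most $4\eta_j+4\eta_j^2G_j\le4^j$. Let $\kappa_{i,T}$ be one plus the expression (2) with $\mathcal N_j$ in place of the links. Then $\kappa^\circ(z)\le\kappa_{i,T}$.

Let $\mathbb E_i$ average over the selected batch of index $i$. For fixed $\phi\in\mathcal N_j$ we have $\eta_j|\phi-P_z\phi|\le1$. Since $e^x\le1+x+x^2$ on $[-1,1]$,
$$\mathbb E_i\exp\big(\pm n\eta_j(\hat P_z-P_z)\phi-n\eta_j^2\operatorname{Var}_{P_z}\phi\big)\le1 .$$
Jensen's inequality now gives
$$\mathbb E_i\,e^{\kappa_{i,T}}\le e\sum_j(1+2|\mathcal N_j|)^{4^{-j}}\le e^{\nu|T|},\qquad\nu=C\rho\iota .$$

**All schedules at once.** A nondecreasing sequence of configurations lies on a maximal chain, which raises one pair by one size at each of its $M$ steps. There are at most $(SA)^M$ such chains. An *assignment* chooses a chain and, for each $(z,n)\in\mathcal I$, a configuration on it with $n(z)=n$. There are at most $(SA(M+1))^M$ assignments.

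For each assignment, apply Lemma D.2 with $\alpha=\delta/(8SAK)$, taking $\kappa_i$ to be $\kappa^\circ(z)$ in the configuration assigned to $i=(z,n)$. By Markov's inequality and a union bound, with probability at least $1-\delta/8$, every assignment has
$$\sum_i\bar\kappa_i\le CM\rho\iota^2 .$$

**The actual selectors.** Given the tapes and its configuration, each selector is uniform. So with probability at least $1-\delta/8$, every $\kappa^\circ(z)$ in each of the at most $K$ models is at most its quantile $\bar\kappa$. Take a chain through the actual configurations. Assign to each $(z,n)\in\mathcal I$ that occurs the configuration attaining $\kappa^*(z,n)$. Adding the terms $2\rho\iota^2$, including those for $n=0$, proves the claim. ∎

### A.4 Final guarantee (Theorem 3.4)

Let $Z_k$ be the value of $Z$ in episode $k$. Some size changes during at most $M$ episodes. Over all other episodes, a pair is visited fewer than $32(n+1)$ times while its size is $n$. By Proposition 3.3,
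$$\sum_kZ_k\le M+32\sum_{z,n}\kappa^*(z,n)\le C\rho SA\iota^3 .$$
By (11), the conditional means of the $Z_k$ obey the same bound with a larger constant. Lemma 3.1(b) and Proposition 3.2 then bound the regret by
$$C\iota^{3/2}H\big(\epsilon K+\rho SA\iota^3/\epsilon\big)\le\mathrm{Reg}(K).\qquad∎$$

## B Analysis: concave-convex setting (Section 4)

### B.1 Main theorem (Theorem 4.1)

**The ideal process.** Consider steps 1, 2 and 4 with unrestricted access to the tapes, run until $K$ episodes have been rehearsed. Number these rehearsals $t=1,\dots,K$ across phases, and let $\pi'_t$ be their policies. Complete each aborted episode with independent outcomes, and let $X'_t$ be the total vector of the completed episode.

This process never looks at the real trajectories, and it reads each odd entry at most once. Conditionally on all even entries and on its own past, each completed episode is therefore an episode of $\pi'_t$ in the true MDP. Proposition 3.3 applies to its models.

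We record three deterministic facts.

- There are at most $M+1$ phases.
- A pair receives fewer than $(\zeta+1)(n+1)$ requests while its size is $n$.
- At most $2M(\zeta+1)$ episodes abort, since each abort uses $n+1$ requests of some pair of size $n$.

Let the real algorithm run until all phases have been deployed, which takes $300K$ episodes. Certificates are nonnegative, so it suffices to bound their sum over this longer run. Each use of (9), (11) or Azuma's inequality below has logarithmic factor at most $C\iota$, chosen so that their failure probabilities total at most $\delta/2$.

**Step 1: the samples are available.** Up to and including size $n$, a pair uses at most $4(\zeta+1)n\le8\zeta n$ odd entries. Thus $16\zeta n$ real visits reveal all the entries and batches that it needs. The real algorithm therefore agrees with the ideal process unless it gives up.

For each $z$ and each size $n\ge0$, let
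$$q(\pi)=\mathbb E^\pi\min\{1,(\text{number of visits to }z)/(n+1)\}.$$
Apply (11) with $\ell=\zeta/2$ to this truncated count, once for the rehearsals and once for the real episodes.

Suppose the algorithm has not given up and promotes $z$ from size $n$. The truncated counts of the rehearsals so far total at least $\zeta$, so $\sum_tq(\pi'_t)\ge\zeta/4$. The function $q$ is linear under mixtures. Hence the real episodes so far satisfy
$$\sum_kq(\pi_k)=300\sum_tq(\pi'_t)\ge75\zeta .$$
By (11), they have visited $z$ at least $37\zeta(n+1)$ times. The new size is at most $2(n+1)$, so this is enough. By induction, the algorithm never gives up.

**Step 2: the certificates are valid.** Apply (9) and Azuma's inequality to every interval $I\subseteq\{1,\dots,K\}$. For large $C_2$, we obtain
$$\Big\|\sum_{t\in I}(X'_t-x^{\pi'_t})\Big\|\le C_2H\sqrt{\rho\iota|I|},\qquad\sum_{t\in I}\lambda_t\cdot(x^{\pi'_t}-X'_t)\le C_2H\sqrt{\iota|I|}.\tag{6}$$
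Also, $X_t=X'_t$ unless episode $t$ aborts, in which case $\|X_t-X'_t\|\le H$. The mixture $\bar\pi$ of a phase therefore satisfies $\|y-x^{\bar\pi}\|\le\beta$.

By Lemma 3.1(b), $\mathcal Y$ contains the return of every policy. So $f(y)\ge f^\star$ and $g(y)\le0$. The Lipschitz property gives the two inequalities for each episode.

**Step 3: the certificates are small.** Since $y\in\mathcal Y$, we have $\lambda_t\cdot y\le U(\lambda_t)$. Within a phase, Lemma E.1 and (6) give
$$R\beta\le\sum_t\big(U(\lambda_t)-\lambda_t\cdot x^{\pi'_t}\big)+2HR_{\rm ab}+CH\sqrt{\rho\iota R}.\tag{7}$$

Let $Z_t$ be the value of $Z$ on completed rehearsal $t$. In an episode that does not abort, the visits are exactly the requests. By Proposition 3.3,
$$\sum_{t\le K}Z_t\le2M(\zeta+1)+(\zeta+1)\sum_{z,n}\kappa^*(z,n)\le C\rho SA\iota^4 .$$
By (11), the same bound holds for the conditional means. Sum (7) over the phases, using Proposition 3.2 and Cauchy–Schwarz:
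$$300\sum_{\text{phases}}R\beta\le C\iota^{3/2}H\Big(\epsilon K+\frac{\rho SA\iota^4}{\epsilon}\Big)+CHSA\iota^2+CH\sqrt{\rho\iota MK}.$$
By the choice of $\epsilon$, and because $J\ge1$ implies $K\ge SA$, this is at most $\mathrm{Reg}(K)$. ∎

### B.2 Lower bound (Proposition 4.2)

Let $S'$ be the largest power of two that is at most $(S-1)/2$. Build a deterministic binary tree with root $s_0$ and $S'$ leaves. Each action at a leaf leads, with its own probability, to an absorbing state of reward 1, and otherwise to an absorbing state of reward 0. All other rewards are zero.

An episode is one pull of a Bernoulli bandit with $S'A\ge SA/5$ arms, with payoffs scaled by $H-\log_2S'-1\ge H/2$. Bernoulli bandits with $N\ge2$ arms have minimax expected regret $\Omega(\min\{K,\sqrt{NK}\})$ (Auer et al., 2002). ∎

## C Analysis: knapsack and safe settings (Section 5)

**Proof of Corollary 5.1.** The switching rule protects the budgets. The reward bound is trivial if $\Delta\ge B$, so assume $\Delta<B$. Let $f$ be the reward coordinate, and let $g$ be the largest excess of a consumption over its threshold. Both are $e$-Lipschitz for $\|\cdot\|$. Mixing an optimal policy with the null policy shows that $Kf^\star\ge(1-\Delta/B)\mathrm{OPT}$.

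Consider the run without the switching rule. Apply Theorem 4.1, and Azuma's inequality to each coordinate. With probability at least $1-2\delta$, the reward is at least $Kf^\star-\Delta$, and resource $i$ is used at most
$$(1-\Delta/B)B_i+\Delta-H\le B_i-H.$$
On this event the rule is never triggered. ∎

**Proof of Corollary 5.2.** The ideal process is unchanged. The deployed episodes of each phase still contribute at least $300\sum_tq(\pi'_t)$ in Step 1 of Appendix B.1, so that proof applies.

By convexity, $g(x^{\pi_k})\le(1-a)L\beta-aL\xi=0$. Each $\pi_k$ is thus feasible, so its regret is nonnegative. By concavity, its regret is at most $(1-a)L\beta+2aLH$. A phase lasts at most $301R/(1-a)$ episodes, and $a/(1-a)=\beta/\xi$. It therefore contributes at most $301RL\beta(1+2H/\xi)$. Summing over the phases proves the claim. ∎

## D The decoupling inequality

For $\vartheta\in(0,1]$ and $a,b\in\{1,2,3\}$, let $\mathsf k(a,b)=\vartheta$ if $a=b$, and $\mathsf k(a,b)=1/2$ otherwise. For $\sigma\in\{1,2,3\}^N$ and $F\subseteq\{1,2,3\}^N$, write
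$$\mathsf k(\sigma,F)=\sum_{\omega\in F}\prod_j\mathsf k(\sigma_j,\omega_j).$$

**Lemma D.1.** *Let $q=3\ln(4/\vartheta)$. If $F$ has density $\mu=|F|/3^N>0$ and $\sigma$ is uniform, then $\mathbb E_\sigma\ln\mathsf k(\sigma,F)\ge q\ln\mu$.*

*Proof.* We use induction on $N$; the case $N=0$ is trivial. Let $\mu_1,\mu_2,\mu_3$ be the densities of the sections of $F$ along the first coordinate. Their mean is $\mu$. By convexity of log-sum-exp and the inductive hypothesis for the nonempty sections,
$$\mathbb E_\sigma\ln\mathsf k(\sigma,F)\ge\frac13\sum_a\ln\sum_b\mathsf k(a,b)\mu_b^q .$$
By homogeneity and symmetry, it suffices to show that
$$\prod_a\sum_b\mathsf k(a,b)\mu_b^q\ge1\quad\text{whenever }\mu_1\ge\mu_2\ge\mu_3\ge0\text{ have mean }1.\tag{8}$$

If $\mu_3<e^{-1/2}\mu_1$, then $\mu_1>3/(2+e^{-1/2})>e^{1/8}$. The product is then at least $\vartheta\mu_1^{3q}/4\ge1$.

Otherwise $x=\ln(\mu_1/\mu_3)\le1/2$. Drop the terms containing $\vartheta$. The factors become $(\mu_b\mu_c)^{q/2}\cosh(\frac q2\ln\frac{\mu_b}{\mu_c})$, one for each pair $b<c$. So the product is at least $(\mu_1\mu_2\mu_3)^q\cosh(qx/2)$.

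Hoeffding's lemma, applied to $\ln\mu_b$ with $b$ uniform, gives $\ln(\mu_1\mu_2\mu_3)\ge-3x^2/8$. The function $\ln\cosh$ is convex and satisfies $\ln\cosh y\ge y^2/2-y^4/12$. As $q\ge4$,
$$\ln\cosh(qx/2)\ge\tfrac q4\ln\cosh(2x)\ge\tfrac5{12}qx^2\ge\tfrac38qx^2 .$$
This proves (8). ∎

Now let $\mathcal I$ be any set of size $M$. Let $(D_{i,b})_{i\in\mathcal I,\,b\le3}$ be independent, with $D_{i,1},D_{i,2},D_{i,3}$ identically distributed. For $\omega\in\{1,2,3\}^{\mathcal I}$, write $D_\omega=(D_{i,\omega_i})_i$. Given functions $\kappa_i\ge0$ and $\alpha\in(0,1)$, define the quantile over uniform $\omega$,
$$\bar\kappa_i=\max\{x:\Pr\nolimits_\omega(\kappa_i(D_\omega)\ge x)\ge\alpha\}.$$
It is a function of the data, and $\Pr_\omega(\kappa_i(D_\omega)>\bar\kappa_i)<\alpha$.

**Lemma D.2.** *Let $\nu\ge0$. Suppose that for every $i$ and every $T\subseteq\mathcal I$ containing $i$ there is a function $\kappa_{i,T}\ge\kappa_i$ such that:*

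- *$\kappa_{i,T}$ does not depend on the coordinates in $T\setminus\{i\}$;*
- *the expectation of $e^{\kappa_{i,T}}$ over coordinate $i$ is at most $e^{\nu|T|}$, for all values of the other coordinates.*

*Then*
$$\ln\mathbb E\exp\Big(\frac13\sum_i\bar\kappa_i\Big)\le M\Big(1+\nu+\big(\nu+\ln(4M)\big)\ln\frac1\alpha\Big).$$

*Proof.* Take $\vartheta=e^{-\nu}/M$. For $\sigma,\omega\in\{1,2,3\}^{\mathcal I}$, let $T(\sigma,\omega)=\{j:\omega_j=\sigma_j\}$, and define
$$Y_i(\sigma)=\ln\sum_{\omega:\ \omega_i=\sigma_i}\ \Big(\prod_{j\ne i}\mathsf k(\sigma_j,\omega_j)\Big)\exp\kappa_{i,T(\sigma,\omega)}(D_\omega).$$

*Upper bound.* Fix $\sigma$ and condition on all $D_{j,b}$ with $b\ne\sigma_j$. Each $Y_i(\sigma)$ is then a function of $D_{i,\sigma_i}$ alone, so these variables are conditionally independent. The conditional mean of $e^{Y_i(\sigma)}$ is at most
$$e^\nu(1+\vartheta e^\nu)^{M-1}\le e^{\nu+1}.$$
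Multiplying these bounds and applying Jensen's inequality to a uniform $\sigma$ gives
$$\mathbb E\exp\sum_i\mathbb E_\sigma Y_i(\sigma)\le e^{M(\nu+1)}.$$

*Lower bound.* Fix the data. We always have $Y_i(\sigma)\ge0$, because the terms with $T=\{i\}$ have total weight one. For some $b$, the set
$$F=\{\omega_{-i}:\kappa_i(D_{(b,\omega_{-i})})\ge\bar\kappa_i\}$$
has density at least $\alpha$. When $\sigma_i=b$, we have $Y_i(\sigma)\ge\bar\kappa_i+\ln\mathsf k(\sigma_{-i},F)$. Lemma D.1 gives
$$\mathbb E_\sigma Y_i(\sigma)\ge\tfrac13\bar\kappa_i-\ln(4/\vartheta)\ln(1/\alpha).$$
Combining the two bounds proves the lemma. ∎

## E Online learning and concentration tools

**Lemma E.1 (online linear optimization).** *Let $\|\Delta_t\|\le1$. Put $\Sigma_t=\sum_{i\le t}\Delta_i$, $\Phi_t=\sqrt{\|\Sigma_t\|^2+\rho(t+1)}$ and $\lambda_t=\nabla\psi(\Sigma_{t-1})/\Phi_{t-1}$. Then $\lambda_t\in\Lambda$, and for every $R\ge1$,*
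$$\|\Sigma_R\|\le\sum_{t\le R}\lambda_t\cdot\Delta_t+3\sqrt{\rho R}.$$

*Proof.* The dual norm of $\nabla\psi(u)$ is $\|u\|$, so $\lambda_t\in\Lambda$. Smoothness gives $\Phi_t^2\le\Phi_{t-1}^2+2\Phi_{t-1}\lambda_t\cdot\Delta_t+2\rho$. By concavity of the square root, $\Phi_t\le\Phi_{t-1}+\lambda_t\cdot\Delta_t+\sqrt{\rho/t}$. Sum over $t$, using $\Phi_0=\sqrt\rho$. ∎

The next lemma is the mistake-bound argument of T. Zhang (2002).

**Lemma E.2 (nets).** *Let $m'$ map pairs into the unit ball, and let $j\ge1$. There is a set $\Lambda_j(m')\subseteq\Lambda$ of log-size at most $9\rho4^j\ln(2SA+1)$ with the following property. From any $\lambda\in\Lambda$ one can compute $\lambda^{(j)}\in\Lambda_j(m')$ with $\max_z|(\lambda-\lambda^{(j)})\cdot m'(z)|\le2^{-j}$, using at most $9\rho4^j$ updates.*

*Proof.* Run the learner of Lemma E.1. While some pair and sign satisfy $\pm(\lambda-\lambda_t)\cdot m'(z)>2^{-j}$, feed it $\Delta_t=\pm m'(z)$. After $R$ updates we have $R2^{-j}<3\sqrt{\rho R}$, so $R<9\rho4^j$. The final vector is determined by the list of signed pairs. ∎

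**Lemma E.3 (total variance).** *Let $\tau\le H+1$ be a stopping time, and let $b_1\ge\dots\ge b_{H+1}>0$ be constants. Let $Y_h$ and $a_h\ge0$ be adapted. Suppose $|Y_h|\le b_h$ for $h\le\tau$, and $\mathbb E[Y_{h+1}\mid\mathcal F_h]\le Y_h+a_h$ for $h<\tau$. Then*
$$\mathbb E\sum_{h<\tau}\frac{\operatorname{Var}(Y_{h+1}\mid\mathcal F_h)}{b_h}\le8b_1+4\,\mathbb E\sum_{h<\tau}a_h .$$

*Proof.* Put $Y'_h=b_h-Y_h\in[0,2b_h]$ and $a'_h=a_h+b_h-b_{h+1}$. The conditional mean of $Y'_{h+1}$ is at least $(Y'_h-a'_h)_+$, whose square is at least $Y_h'^2-4b_ha'_h$. Hence
$$\frac{\operatorname{Var}(Y_{h+1}\mid\mathcal F_h)}{b_h}\le\frac{\mathbb E[Y_{h+1}'^2\mid\mathcal F_h]}{b_{h+1}}-\frac{Y_h'^2}{b_h}+4a'_h .$$
Sum over $h<\tau$, take expectations, and use $Y_\tau'^2/b_\tau\le4b_1$. ∎

**Vector martingales.** Let $\Delta_t$ be martingale differences with $\|\Delta_t\|\le1$. For fixed $R$, Lemma E.1 and Azuma's inequality give, with probability at least $1-e^{-\ell}$,
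$$\Big\|\sum_{t\le R}\Delta_t\Big\|\le3\sqrt{\rho R}+\sqrt{2R\ell}.\tag{9}$$

**Empirical Bernstein** (Maurer and Pontil, 2009). Let $\hat P$ be the empirical law of $n$ independent samples from $P$, let $\phi$ be fixed, and let $\ell\ge1$. With probability at least $1-4e^{-\ell}$,
$$|(\hat P-P)\phi|\le C\sqrt{\ell\operatorname{Var}_{\hat P}(\phi)/n}+C\ell\|\phi\|_\infty/n.\tag{10}$$

**Sums and conditional means.** Let $Z_t\in[0,1]$ be adapted, with conditional means $\bar Z_t$. With probability at least $1-2e^{-\ell}$, all partial sums satisfy
$$\sum_tZ_t\le2\sum_t\bar Z_t+\ell,\qquad\sum_t\bar Z_t\le2\sum_tZ_t+2\ell.\tag{11}$$
This is Ville's inequality for the supermartingales $\exp\sum_t(Z_t-2\bar Z_t)$ and $\exp\sum_t(\bar Z_t/2-Z_t)$.
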